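# A Regularity Dichotomy for the Target of Additive Support Vector Machines in Smooth Monotone Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast learning rates for semiparametric support vector machines rest on the assumption that the minimizer of the hinge risk is smooth. With a single nonparametric component, however, this minimizer is a sign function. We study the minimizer over sums of $d$ unrestricted functions of $d$ predictors, which may be curves or vectors. We consider smooth models in which each predictor acts monotonically through one score and can carry arbitrarily strong evidence. For $d\ge3$ only two things can happen. Either a fraction of the population, bounded below locally uniformly in the model, lies exactly on the margin, or the minimizer is unique and each component is a $C^\infty$ diffeomorphism of its score. The smooth alternative holds on a nonempty open set of these models for every $d\ge3$, and never for $d\le2$. Both alternatives occur for conditionally independent Gaussian predictors. The proof uses the Balog–Szemerédi–Gowers and Freiman theorems. Separately, for predictors in a cube with Hölder conditional densities, we attain the one-component minimax rate for the excess hinge risk over norm-bounded additive classifiers, with no smoothness assumption on the minimizer.

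**Keywords:** Additive combinatorics; Additive model; Convergence rate; Hinge loss; Support vector classification.

## 1. Introduction

A support vector machine (SVM) minimizes a penalized hinge loss over a linear space of functions. Its target is the minimizer of the population hinge risk, and its learning rate is usually expressed through the regularity of this target. Two extreme cases are understood. Over all measurable functions, the target is the sign of $2P(y=1|x)-1$, however smooth the distribution is (Lin, 2002; Bartlett et al., 2006). Over linear functions of a vector with a regular density, it behaves like an ordinary M-estimand (Koo et al., 2008; Chang et al., 2026).

Many applications lie in between. A diagnosis may combine an image, a curve and a genotype, each through its own kernel. Given i.i.d. copies $(x_i,y_i)$ of $x=(x_1,\dots,x_d)$ and $y\in\{-1,1\}$, the additive SVM is

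$$\widehat F=\arg\min_{F=f_1+\dots+f_d}\ \frac1n\sum_{i=1}^n h(y_iF(x_i))+\lambda\sum_{j=1}^d\|f_j\|_{\mathcal H_j}^2 .$$

Here $h(t)=(1-t)_+$, and $f_j$ is a function of the $j$th predictor in a reproducing kernel Hilbert space (RKHS) $\mathcal H_j$. Consistency and rates for estimators of this kind are studied by Christmann and Hable (2010), Zhao and Liu (2012) and Christmann and Zhou (2016).

Xia et al. (2021) obtain fast rates for a partially linear SVM by assuming that the target lies in the RKHS and that the risk grows polynomially around it. Zhang et al. (2022) prove refined rates for a functional linear component under a source condition. In their Section 5 they observe that, because of the sign function, such assumptions are hard to justify for a nonparametric component. Their observation raises our question: can a nonparametric hinge target be smooth, and what decides it? Our results are as follows.

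- For $d\ge3$, in the smooth monotone models (A1)–(A2) below, mass exactly on the margin is the only obstruction to smoothness. If $P(yF(x)=1)$ is below a positive threshold for a target $F$, then it is zero, $F$ is the only target, and its components are $C^\infty$ functions of the scores. Otherwise each component is flat at every level in a coset of a subgroup of $\mathbb R$. The predictors may be conditionally dependent and the log-odds need not be additive.

- Three is the exact number of components needed. The smooth alternative holds on a nonempty open set of these models for each $d\ge3$, and is impossible for $d\le2$.

- For equally likely classes and conditionally independent Gaussian predictors with class-independent covariances, a fixed number of very weak predictors gives mass on the margin. A fixed total signal spread thinly over many predictors gives a smooth target.

- Learning does not require a smooth target. Suppose $x_j\in[0,1]^q$ has a conditional density of Hölder order $m$ given all other variables. Then a recursive estimator has excess hinge risk $O(n^{-m/(2m+q)})$ over norm-bounded additive classifiers, and this rate is minimax.

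For generalized additive models with smooth likelihoods, Stone (1986) establishes the existence of the best additive approximation and assumes its smoothness. For the hinge loss, the closest structural result we know is that of Uematsu and Lee (2017), who find integer-valued optimal scores in bipartite ranking. This parallels our case $d=2$. We know of no earlier regularity theorem for $d\ge3$.

Section 2 proves the dichotomy and Section 3 its stability. Section 4 treats Gaussian predictors and Section 5 the learning rate. Section 6 returns to the partially linear model and concludes.

## 2. The target with three or more components

Let $R(F)=E[h(yF(x))]$, and let $R^*$ be its infimum over all sums $F=\sum_jf_j(x_j)$ of real measurable functions. A *target* is such a sum with $R(F)=R^*$. Functions that agree almost surely are identified. The letters $c,C$ denote positive constants that may change from line to line. We make two assumptions.

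**(A1)** There are probability measures $\nu_j$ and scores $u_j=u_j(x_j)\in(0,1)$ such that, with $\nu=\bigotimes_j\nu_j$,

$$P(y=\pm1,\,dx)=p_\pm(u)\,\nu(dx),\qquad p_+(u)=w_+(u)\prod_ju_j,\qquad p_-(u)=w_-(u)\prod_j(1-u_j).$$

The functions $w_\pm\in C^\infty([0,1]^d)$ are positive, and $\partial_j(u_jw_+)>0>\partial_j((1-u_j)w_-)$ on $[0,1]^d$ for every $j$.

**(A2)** Under $\nu_j$, the score $u_j$ has a density $\rho_j\in C^\infty([0,1])$ that is positive on $(0,1)$.

Suppose the predictors are independent given $y$ and $0<P(y=1|x_j)<1$. Then (A1) holds with $\nu_j$ the law of $x_j$, $u_j=P(y=1|x_j)$, and constant $w_\pm$. Nonconstant $w_\pm$ introduce dependence and interactions, and the inequalities in (A1) hold whenever $|\partial_j\log w_\pm|<1$. Positivity in (A2) means that each predictor can carry arbitrarily strong evidence for either class. We call $(w_\pm,\rho_1,\dots,\rho_d)$ the *model*, and give the set of models the $C^2$ topology.

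**Theorem 1** *Assume (A1), (A2) and $d\ge3$. A target exists, and every target has the form $F=\sum_jT_j(u_j)$ with nondecreasing $T_j$. There is $\varepsilon_0>0$, which can be taken constant on a neighborhood of the model, such that exactly one of the following holds.*

*(S) The target is unique, $P(yF=1)=0$, and each $T_j$ is a $C^\infty$ diffeomorphism from $(0,1)$ onto $\mathbb R$.*

*(L) Every target has $P(yF=1)\ge\varepsilon_0$. For each target there is a countable subgroup $\Lambda\subset\mathbb R$ containing $2$ such that, for every $j$, the values taken by $T_j$ on its intervals of constancy form a coset of $\Lambda$.*

We call these the *smooth* and *locked* alternatives. Under (S) the components determine the scores, and hence $P(y=1|x)$. Under (L) no $T_j$ is injective or real analytic.

Targets are the limits of the estimator. Suppose the predictor spaces are Polish, the kernels are bounded and continuous, each $\mathcal H_j$ is dense in $L^1$, $\lambda\to0$ and $n\lambda^2\to\infty$. Christmann and Hable (2010) show that $R(\widehat F)$ then converges in probability to the infimum of $R$ over sums of integrable functions. By Lemma 1 below, under (S) the estimator converges in probability to the smooth target.

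We begin the proof with the first-order condition. For an additive $F$ of finite risk, put $S_j=F-f_j$. Write $p_\pm(v,u_{-j})$ for $p_\pm$ with $j$th argument $v$, and $\nu_{-j}=\bigotimes_{l\ne j}\nu_l$. Then $R(F)=\int W_j(u_j,f_j)\,d\nu_j$, where

$$W_j(v,t)=\int\big[h(t+S_j)\,p_+(v,u_{-j})+h(-t-S_j)\,p_-(v,u_{-j})\big]d\nu_{-j}.$$

This function is convex in $t$, with right derivative $-G_j(v,t)$, where

$$G_j(v,t)=\int\big[1\{S_j<1-t\}\,p_+(v,u_{-j})-1\{S_j\ge-1-t\}\,p_-(v,u_{-j})\big]d\nu_{-j}.$$

At least one of the two indicators equals one, so (A1) gives

$$\partial_vG_j\ge c\int\prod_{l\ne j}\min(u_l,1-u_l)\,d\nu_{-j}\ge c. \tag{1}$$

The bound does not depend on $F$, or on which inequalities in the indicators are strict.

Since $G_j(0,t)\le0\le G_j(1,t)$, there is a unique root $v=\theta_j(t)\in[0,1]$. The function $\theta_j$ is nondecreasing and right-continuous, with limits $0$ and $1$. A point $t$ minimizes $W_j(v,\cdot)$ if and only if $\theta_j(t-)\le v\le\theta_j(t)$. Hence $T_j(v)=\min\{t:\theta_j(t)\ge v\}$ is a minimizer for $v\in(0,1)$, and it is the only one except for countably many $v$.

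**Lemma 1** *Assume (A1) and (A2). (i) Every target satisfies $f_j=T_j(u_j)$. (ii) Every sequence of additive functions with $R(F_n)\to R^*$ has a subsequence converging almost surely to a target. (iii) $R^*$ is also the infimum over sums of bounded functions.*

**Proof of Lemma 1.** Part (i) holds because replacing $f_j$ by $T_j(u_j)$ cannot lower the risk, and $u_j$ has no atoms.

For (ii), Markov's inequality gives $P(yF_n<-M)\le C/M$. Both class distributions are equivalent to $\nu$, so $F_n$ is tight under $\nu$. Its components are independent under $\nu$, so each is tight after centering at a median, and the sum of the medians is bounded. After redistributing constants, all $f_{j,n}$ are tight.

Along a subsequence the laws of $(u_{-j},S_{j,n})$ converge weakly. Define $G_j$ and $T_j$ from the limit law, for which (1) remains true. Then $W_{j,n}(v,t)-W_{j,n}(v,0)\to-\int_0^tG_j(v,s)\,ds$. Also,

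$$\int\big[W_{j,n}(u_j,f_{j,n})-\min_tW_{j,n}(u_j,t)\big]d\nu_j\le R(F_n)-R^*\to0,$$

so the integrand tends to zero almost surely along a further subsequence. Approximate minimizers of convex functions converge when the pointwise limit has a unique minimizer. Thus $f_{j,n}\to T_j(u_j)$ almost surely, and the limit is a target by Fatou's lemma.

For (iii), the class $y=1$ has a law comparable to the product measure $\bigotimes_j u_j\nu_j$. Finite risk and independence therefore make every negative part $(f_j)_-$ integrable in that class. Similarly, every $(f_j)_+$ is integrable in the other class. Truncate the components and apply dominated convergence. □

From now on $F$ is a target and $d\ge3$. Let $\mu_j$ be the law of $f_j$ under $\nu$, so that $\mu_j((-\infty,t])=\int_0^{\theta_j(t)}\rho_j$. For $s<t$, (1) gives $c(\theta_j(t)-\theta_j(s))\le G_j(\theta_j(t),s)-G_j(\theta_j(t),t)$. Therefore

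$$\mu_j((s,t])\le C(\theta_j(t)-\theta_j(s))\le C\sum_{y=\pm1}\nu\big(y-S_j\in(s,t]\big). \tag{2}$$

Each $\mu_j$ is thus dominated by reflected copies of the convolution of the others. This relation is the source of the regularity.

**Lemma 2** *We have $0<\theta_j<1$ on $\mathbb R$. The sets $D_j$ of atoms of $\mu_j$ satisfy*

$$D_j=\{-1,1\}-\sum_{l\ne j}D_l,\qquad j=1,\dots,d. \tag{3}$$

*Any nonempty sets satisfying (3) are cosets of a single subgroup containing $2$.*

**Proof of Lemma 2.** We have $\theta_j(t)<1$ if and only if $\nu(S_j<1-t)>0$, and $\theta_j(t)>0$ if and only if $\nu(S_j\ge-1-t)>0$. The essential bounds of the components therefore satisfy

$$\sup f_j=1-\sum_{l\ne j}\inf f_l,\qquad \inf f_j=-1-\sum_{l\ne j}\sup f_l .$$

Since $d\ge3$, if one of these bounds is finite then all are. The oscillation of each component would then exceed the sum of the other oscillations by $2$, which is impossible. Hence $0<\theta_j<1$.

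By (1), $\theta_j$ jumps at $t$ exactly when $G_j(\theta_j(t),t-)>G_j(\theta_j(t),t)$. As $p_\pm>0$ in the open cube, this happens exactly when $1-t$ or $-1-t$ is an atom of $S_j$. The atoms of an independent sum are the sums of atoms, which proves (3).

Now take nonempty sets satisfying (3), and distinct indices $i,j,l$. Let $a\in D_j$, $b,b'\in D_l$ and $y,y'\in\{-1,1\}$. Let $r$ belong to the sum of the sets with the remaining indices, with $r=0$ if $d=3$. Then $y-a-b-r\in D_i$, and a second use of (3) gives $a+(b-b')+(y'-y)\in D_j$. So the group $\Lambda_j=\{s:D_j+s=D_j\}$ contains $2$ and $D_l-D_l$. Since also $\Lambda_l\subset D_l-D_l$, all these groups and difference sets coincide. □

In particular, either all $D_j$ are empty and $P(yF=1)=0$, or none is empty and $P(yF=1)>0$. The next lemma excludes small positive values. Its key inequality is of the kind that governs bounded functions with prescribed marginals (Gutmann et al., 1991).

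**Lemma 3** *If $\varepsilon=P(yF=1)>0$, then $\varepsilon\ge\varepsilon_0$, with $\varepsilon_0$ as described in Theorem 1.*

**Proof of Lemma 3.** Each $a\in D_j$ corresponds to a *flat* $I=[v_0,v_1]=[\theta_j(a-),\theta_j(a)]$. Put $m_I=\nu(|a+S_j|=1)$ and

$$M_\pm(v)=\int1\{a+S_j=\pm1\}\,p_\pm(v,u_{-j})\,d\nu_{-j}.$$

Let $G^0(v)$ be $G_j(v,a)$ with both inequalities made strict. Then $G^0(v_0)=-M_+(v_0)$ and $G^0(v_1)=M_-(v_1)$. By (A1), $M_+$ is nondecreasing and $M_-$ is nonincreasing. So (1) gives, for $v\in I$,

$$c|I|\le M_+(v_0)+M_-(v_1)\le M_+(v)+M_-(v)\le Cm_I .$$

Integrating against $\rho_j$, and writing $\nu_j(I)=\int_I\rho_j$, we get

$$c|I|\,\nu_j(I)\le P(yF=1,\,u_j\in I). \tag{4}$$

Since $\nu_j(I)\le C|I|$, every atom of every $\mu_j$ has mass at most $C\sqrt\varepsilon$. An independent sum has no larger atoms than its summands, so

$$|I|\le Cm_I\le C\sqrt\varepsilon . \tag{5}$$

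We perturb $F$ by tilting every flat. Let $g_j=(u_j-v_0)/|I|-1/2$ on each flat of the $j$th component, let $g_j=0$ elsewhere, and put $g=\sum_jg_j$. Optimality in the direction $g$ gives

$$0\le-\sum_jE[yg_j;\,yF<1]+E[(-yg)_+;\,yF=1].$$

Because $|(G^0)''|\le C$ and $|M_\pm'|\le Cm_I$, linear interpolation on $I$ yields

$$G^0=g_j(M_++M_-)-\tfrac12(M_+-M_-)+O(m_I|I|).$$

The contribution of $I$ to $E[yg_j;yF<1]$ is $\int_IG^0g_j\rho_j$. It therefore equals $E[g_j^2-yg_j/2;\,yF=1,\,u_j\in I]+O(m_I|I|^2)$. With $Z=\sum_j\sum_Im_I|I|^2$, we obtain

$$0\le E\Big[\tfrac12|g|-\sum_jg_j^2;\ yF=1\Big]+CZ. \tag{6}$$

Up to a null set, each event $\{F=\pm1\}$ is a countable union of boxes $\prod_jI_j$ of flats. On each box, replace $p_\pm$ by its $\nu$-average. Then replace each $\rho_j$, one at a time, by its average over $I_j$. These steps preserve the mass of the box and change its measure in total variation by at most $C\sum_j|I_j|^2\prod_{l\ne j}\nu_l(I_l)$. Summed over boxes, this is at most $CZ$.

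After the replacement, the $g_j$ are distributed on each box as independent uniform variables $V_j$ on $[-1/2,1/2]$. Thus (6) implies $c_d\,\varepsilon\le CZ$, where

$$c_d=\frac d{12}-\frac12E\Big|\sum_jV_j\Big|>\frac d{12}-\frac12\sqrt{\frac d{12}}\ge0\qquad(d\ge3).$$

It remains to bound $Z$. Fix $\tau\in(0,1/2)$. For each $j$, the flats not contained in $[\tau,1-\tau]$ have total length at most $2\tau+C\sqrt\varepsilon$. By (5), they contribute at most $C\varepsilon(\tau+\sqrt\varepsilon)$. The other flats satisfy $|I|\le C_\tau\nu_j(I)$, so by (4) and (5) they contribute at most $C_\tau\varepsilon^{3/2}$. Hence $c_d\le C\tau+C_\tau\sqrt\varepsilon$. Choose $\tau$ with $C\tau\le c_d/2$. All constants used are uniform on a $C^2$ neighborhood of the model. □

Absence of atoms still leaves room for singular continuous laws. We exclude them by an $L^2$-flattening argument in the tradition of Bourgain and Gamburd (2008); see also Shmerkin (2019). Here absence of atoms is the only non-concentration hypothesis available.

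For finite $A,B\subset\mathbb Z$, put $\mathcal E(A,B)=\|1_A*1_B\|_2^2$. The Balog–Szemerédi–Gowers and Freiman theorems (Tao and Vu, 2006, Chapters 2 and 5) together give the following statement. If $\mathcal E(A,A)\ge|A|^3/K$, then a subset $A'\subset A$ with $|A'|\ge|A|/C_K$ lies in a progression

$$\Big\{k_0+\sum_{i=1}^rl_ik_i:\ l_i\in\{0,\dots,L_i-1\}\Big\},\qquad r\le C_K,\quad\prod_iL_i\le C_K|A|. \tag{7}$$

For a measure $\mu$ on $\mathbb R$, write $\mu^\delta(k)=\mu((k\delta,(k+1)\delta])$.

**Lemma 4** *Let $\mu,\mu'$ be probability measures on $\mathbb R$, with $\mu$ atomless, and put $s_\delta=\max(\|\mu^\delta\|_2,\|\mu'^\delta\|_2)$. If $\|\mu^\delta*\mu'^\delta\|_2\ge cs_\delta$ along a sequence $\delta\to0$, then $s_\delta^2/\delta$ is bounded along that sequence.*

**Proof of Lemma 4.** Write $s=s_\delta$, and suppose that $s^2/\delta\to\infty$ along a subsequence. Fix a small $\tau>0$. The part of either sequence below $\tau s^2$ has $\ell^2$ norm at most $\sqrt\tau s$. The part above $s^2/\tau$ has $\ell^1$ norm at most $\tau$. By Young's inequality, deleting these parts changes the convolution by at most $4\sqrt\tau s$ in $\ell^2$.

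Let $A$ and $B$ be the supports of what remains of $\mu^\delta$ and $\mu'^\delta$. For small $\tau$ we get $|A|,|B|\le Cs^{-2}$ and $\mathcal E(A,B)\ge cs^{-6}$. Now $\mathcal E(A,B)^2\le\mathcal E(A,A)\mathcal E(B,B)$ and $\mathcal E(B,B)\le|B|^3$. Hence $\mathcal E(A,A)\ge cs^{-6}$ and $|A|\asymp s^{-2}$, so (7) applies.

Pass to a subsequence on which $r$ is constant and each $L_i$ is constant or tends to infinity. Fix the coordinates with constant $L_i$, at the cost of shrinking $A'$ by a constant factor. We may then assume that all $L_i\to\infty$, and that each span $\ell_i=\delta|k_i|(L_i-1)$ converges in $[0,\infty]$. Let $E_\delta$ be the union of the cells indexed by $A'$. Then $\mu(E_\delta)\ge c$, while its Lebesgue measure is at most $C\delta/s^2\to0$.

If all spans tend to zero, so does the diameter of $E_\delta$. This contradicts the uniform continuity of the distribution function of $\mu$.

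Otherwise some $\ell_i$ stays away from zero. Count the points of (7) along that direction, and recall that each cell of $A'$ has mass at most $Cs^2$. For every bounded interval $J$ this gives

$$\mu(E_\delta\cap J)\le C\Big(\frac{|J|+\delta}{\ell_i}+\frac1{L_i}\Big),\qquad\text{so}\qquad\limsup\mu(E_\delta\cap J)\le C|J|.$$

For any $\gamma>0$, a finite union of intervals of total length below $\gamma$ carries all but $\gamma$ of the singular part of $\mu$. The absolutely continuous part gives vanishing mass to $E_\delta$. Hence $\limsup\mu(E_\delta)\le(C+1)\gamma$, again a contradiction. □

**Lemma 5** *If the $\mu_j$ have no atoms, then each $\theta_j$ is $C^\infty$ and $\theta_j'>0$ on $\mathbb R$.*

**Proof of Lemma 5.** *Step 1: $\theta_j$ is Lipschitz.* For each $\delta$, choose $j$ maximizing $\|\mu_j^\delta\|_2$, and two other indices $i,l$. The cell index of a sum differs from the sum of the cell indices by at most $d$. So (2) and Young's inequality give

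$$\|\mu_j^\delta\|_2\le C\|\mu_i^\delta*\mu_l^\delta\|_2\le C\max(\|\mu_i^\delta\|_2,\|\mu_l^\delta\|_2)\le C\|\mu_j^\delta\|_2 .$$

Apply Lemma 4 along sequences on which the three indices are constant. It shows that $\max_j\|\mu_j^\delta\|_2^2/\delta$ stays bounded as $\delta\to0$. The histograms of $\mu_j$ are thus bounded in $L^2$, and $\mu_j$ has an $L^2$ density. Then $S_j$ has a bounded density, and $\theta_j$ is Lipschitz by (2). In particular $u_j=\theta_j(f_j)$, and $\mu_j$ has the bounded density $m_j=\rho_j(\theta_j)\theta_j'$.

*Step 2: a convolution equation.* Extend $p_\pm$ to smooth $2\pi$-periodic functions and expand

$$p_y(v,u_{-j})=\sum_{\mathbf k\in\mathbb Z^{d-1}}c_{jy\mathbf k}(v)\prod_{l\ne j}\exp(\mathrm ik_lu_l).$$

Every derivative of $c_{jy\mathbf k}$ decays uniformly, faster than any power of $|\mathbf k|$. Let $\sigma_{j\mathbf k}$ be the convolution over $l\ne j$ of the functions $\exp(\mathrm ik_l\theta_l)m_l$. These convolutions are continuous and uniformly bounded in $L^1\cap L^\infty$, and

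$$-\partial_tG_j(v,t)=\sum_{y,\mathbf k}c_{jy\mathbf k}(v)\,\sigma_{j\mathbf k}(y-t). \tag{8}$$

Differentiating $G_j(\theta_j(t),t)=0$ gives

$$\theta_j'(t)=\sum_{y,\mathbf k}b_{jy\mathbf k}(t)\,\sigma_{j\mathbf k}(y-t),\qquad b_{jy\mathbf k}(t)=\frac{c_{jy\mathbf k}(\theta_j(t))}{\partial_vG_j(\theta_j(t),t)}. \tag{9}$$

By (1) and (8), the $b_{jy\mathbf k}$ are bounded and Lipschitz, with norms that decay rapidly in $\mathbf k$.

*Step 3: $\theta_j'$ has bounded variation.* Write $\nabla_\delta g=g(\cdot+\delta)-g$ and

$$\Omega(\delta)=\delta+\sum_{j,\mathbf k}(1+|\mathbf k|)^{-d-2}\|\nabla_\delta\sigma_{j\mathbf k}\|_1 .$$

Dominated convergence gives $\Omega(\delta)\to0$. By (9), $\|\nabla_\delta\theta_j'\|_1\le C\Omega(\delta)$. Hence $\|\nabla_\delta(\exp(\mathrm ik\theta_l)m_l)\|_1\le C(1+|k|)\Omega(\delta)$.

As in Marchaud's inequality, use $2\nabla_\delta=\nabla_{2\delta}-\nabla_\delta^2$. Placing the two differences in $\nabla_\delta^2$ on two different factors of the convolution, we obtain

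$$\Omega(\delta)\le\tfrac12\Omega(2\delta)+C\Omega(\delta)^2 .$$

So $\omega_i=\Omega(2^{-i})$ satisfies $(1-C\omega_i)\omega_i\le\omega_{i-1}/2$. Eventually $\omega_i\le\frac23\omega_{i-1}$, so $\sum_i\omega_i<\infty$. The product of the factors $(1-C\omega_i)^{-1}$ over large $i$ therefore converges, and $2^i\omega_i$ is bounded. Thus $\theta_j'$ has bounded variation.

*Step 4: all derivatives.* Let $\mathcal W^r$ consist of the functions whose weak derivatives up to order $r$ lie in $L^1\cap L^\infty$. By Step 3, $\sigma_{j\mathbf k}\in\mathcal W^1$ with norm $O(1+|\mathbf k|)$. So (9) gives $\theta_j'\in\mathcal W^1$.

Suppose that all $\theta_l'\in\mathcal W^r$, with $r\ge1$. Distributing derivatives over two factors gives $\sigma_{j\mathbf k}\in\mathcal W^{2r}\subset\mathcal W^{r+1}$, with norm polynomial in $\mathbf k$. By (1) and (8), the $b_{jy\mathbf k}$ have bounded derivatives up to order $r+1$, decaying rapidly in $\mathbf k$. Then (9) gives $\theta_j'\in\mathcal W^{r+1}$. By induction, $\theta_j$ is $C^\infty$.

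*Step 5: positivity.* The sets $O_j=\{\theta_j'>0\}=\{m_j>0\}$ are open and nonempty. The quantity $-\partial_tG_j(\theta_j(t),t)$ is a sum of integrals of $\prod_{l\ne j}m_l(t_l)$, with positive continuous weights, over the hyperplanes $\sum_{l\ne j}t_l=\pm1-t$. So the $O_j$ satisfy (3). By Lemma 2 they are cosets of a subgroup. This subgroup is open and hence equals $\mathbb R$. □

**Proof of Theorem 1.** Existence and monotonicity follow from Lemma 1. If every target has positive margin mass, Lemmas 2 and 3 give (L). Otherwise some target $F$ has no atoms, and $T_j=\theta_j^{-1}$ is a diffeomorphism by Lemma 5. It remains to prove uniqueness in this case.

Let $\widetilde F$ be another target. In the coordinates $t_j=f_j$, which have a positive density on $\mathbb R^d$, write $\widetilde F=\sum_j\psi_j(t_j)$ with nondecreasing $\psi_j$. The midpoint of $F$ and $\widetilde F$ is a target, so $h$ is affine between $yF$ and $y\widetilde F$ almost surely. This means that $(F-y)(\widetilde F-y)\ge0$ almost everywhere, for both $y=\pm1$.

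At almost every point of the hyperplane $\sum_jt_j=y$, all $\psi_j$ are continuous. Therefore

$$\sum_{j<d}\psi_j(t_j)+\psi_d(y-t_1-\dots-t_{d-1})=y\quad\text{almost everywhere.}$$

Applying $\partial_1\partial_2$ in the sense of distributions gives $\psi_d''=0$. Applying $\partial_j$ then shows that all $\psi_j$ are affine with a common slope. So $\widetilde F=aF+b$ with $ay+b=y$ for $y=\pm1$, and $\widetilde F=F$. □

## 3. Stability and the number of components

**Theorem 2** *For every $d\ge3$, the models for which (S) holds form a nonempty open subset of the models satisfying (A1) and (A2). For $d\le2$, (S) never holds. In fact, for $d=2$ and any distribution of $(x,y)$, every target is an average of targets that take only odd integer values.*

In particular, smoothness survives small perturbations that break conditional independence.

**Proof of Theorem 2.** *The case $d\le2$.* For $d=1$ a sign function is a target. For $d=2$, take $U$ uniform on $[0,1]$ and put

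$$F^U=2\lfloor f_1/2+U\rfloor+1-2\lfloor(1-f_2)/2+U\rfloor .$$

This function is additive. At each $x$ it has mean $F(x)$, and its values lie among two consecutive odd integers. Both $h(t)$ and $h(-t)$ are affine between consecutive odd integers, so $E_UR(F^U)=R(F)$. If $F$ is a target, almost every $F^U$ is therefore a target.

*Openness.* By Lemma 1 we may take $x_j=u_j$. Let models $P_n$ satisfying (L) converge to $P$, with risks $R_n$ and targets $F_n$. The densities of $(u,y)$ converge uniformly, and $R_n(F_n)\le1$. As in Lemma 1, the components are tight after constants are redistributed. They are monotone, so Helly's theorem gives a subsequence with $F_n\to F$ almost everywhere.

For every sum $F'$ of bounded functions, Fatou's lemma gives $R(F)\le\liminf R_n(F_n)\le R(F')$. So $F$ is a target. Finally, $P(yF=1)\ge\limsup P_n(yF_n=1)\ge\varepsilon_0$. Hence (L) is a closed condition.

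*Nonemptiness.* We construct real predictors with target $x_1+\dots+x_d$. Let $r$ be the density proportional to $\exp(-\cosh(t/\sigma))$. For a density $q$, put $A_q(t)=\int_{-\infty}^{1-t}q^{*(d-1)}$. Restricting every summand to a neighborhood of $t/(d-1)$, and using $d-1\ge2$, gives

$$\min\big(\sigma\, r^{*(d-1)}(t),\,A_r(t)\big)\ge c\exp\big(-Ce^{|t|/(2\sigma)}\big), \tag{10}$$

with constants independent of $\sigma$. Hence $\bar r=2^{d-1}r/A_r\le C\sigma^{-1}\exp(-\frac12\cosh(t/\sigma))$.

Let $\mathcal Q$ be the set of densities with $r/2\le q\le\bar r$. It is nonempty, convex and weakly compact in $L^1$. For $q\in\mathcal Q$ we have $r\le r/A_q\le\bar r$, and

$$1\le Z_q:=\int\frac r{A_q}\le\frac1{A_q(1/2)}+\int_{1/2}^\infty\bar r .$$

The right side tends to $1$ as $\sigma\to0$, uniformly over $\mathcal Q$. Fix $\sigma$ so that it is at most $2$. Then $q\mapsto r/(Z_qA_q)$ maps $\mathcal Q$ into itself. By dominated convergence, it sends weakly convergent sequences to norm convergent ones. Schauder's theorem provides a fixed point $q$, for which $qA_q$ is even.

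Let the classes be equally likely and, given $y$, let the $x_j$ be independent with density $q(yt)$. Put $F=\sum_jx_j$ and $\alpha=1\{yF<1\}$. Then $E[y\alpha\,|\,x_j=t]$ is proportional to $q(t)A_q(t)-q(-t)A_q(-t)=0$. For every sum $F'$ of bounded functions,

$$R(F')\ge E[\alpha(1-yF')]=E\alpha=R(F).$$

Thus $F$ is a target with no mass on the margin.

It remains to check (A2). Repeated differentiation of $q=r/(Z_qA_q)$, with (10), shows inductively that $A_q$ has bounded derivatives and $|q^{(k)}(t)|\le C_k\exp(-\frac12\cosh(t/\sigma))$. The score is $u(t)=A_q(-t)/(A_q(t)+A_q(-t))$. It increases from $0$ to $1$, has bounded derivatives, and satisfies $u'(t)\ge c\exp(-Ce^{|t|/(2\sigma)})$. Its density at $u(t)$ is $(q(t)+q(-t))/(2u'(t))$. This density is positive and smooth on $(0,1)$, and all its derivatives tend to zero at the endpoints. □

## 4. Discussions on Gaussian functional predictors

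We now locate both alternatives in a standard model.

**(G)** The classes are equally likely. Given $y$, the $x_j$ are independent Gaussian elements of separable Hilbert spaces, with means $y\mathbf m_j$ and covariance operators $\Sigma_j$. The distances $\Delta_j=\|\Sigma_j^{-1/2}\mathbf m_j\|$ are positive and finite.

By the Cameron–Martin formula, the log-odds $\ell_j$ of $u_j=P(y=1|x_j)$ is $N(2y\Delta_j^2,4\Delta_j^2)$ given $y$. So (A1) and (A2) hold. Write $P_\pm$ and $E_\pm$ for probability and expectation given $y=\pm1$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 3** *Assume (G) and $d\ge3$, and put $\delta=\max_j\Delta_j$.*

*(a) There is $\delta_0(d)>0$ such that (L) holds whenever $\delta\le\delta_0(d)$.*

*(b) For each $\Delta>0$ there is $\delta_1(\Delta)>0$ such that (S) holds whenever $\sum_j\Delta_j^2=\Delta^2$ and $\delta\le\delta_1(\Delta)$.*

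**Proof of Theorem 3(a).** Suppose that (S) holds and $\delta=\Delta_1\le1/2$. Put $A_j=P_+(F<1|x_j)$ and $B_j=P_-(F>-1|x_j)$. The first-order condition reads $\log B_j-\log A_j=\ell_j$, where $A_j$ decreases and $B_j$ increases in $\ell_j$. Hence $\log A_j$ and $A_j$ are $2\delta$-Lipschitz in $\zeta_j=(\ell_j-2\Delta_j^2)/(2\Delta_j)$. The $\zeta_j$ are independent standard normal variables under $P_+$.

Let $a=P_+(F<1)=E_+A_j$. Since $A_1\le e^{-\delta}$ when $\zeta_1\ge1/2$, we have $1-a\ge c\delta$. The Lipschitz bounds now give, with an absolute constant $C$,

$$A_j\le Ca\,e^{|\zeta_j|},\qquad1-A_j\le C(1-a)\,e^{|\zeta_j|}.$$

Choose $K=K(d)>0$ with $Cd\,E_+[e^{|\zeta_1|};\zeta_1>K]<1$. By the union bound, $\{F<1\}$ is not contained in $\bigcup_j\{\zeta_j<-K\}$, and $\{F\ge1\}$ is not contained in $\bigcup_j\{\zeta_j>K\}$. By monotonicity, $F<1$ at $\zeta=-K\mathbf 1$ and $F\ge1$ at $\zeta=K\mathbf 1$.

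Write $\zeta=s\mathbf 1/\sqrt d+\zeta^\perp$ with $\zeta^\perp\perp\mathbf 1$. Given $\zeta^\perp$, the event $\{F\ge1\}$ is a half-line $\{s\ge s_0\}$. Moreover $|s_0|\le(K+1)\sqrt d$ when $\|\zeta^\perp\|_\infty\le1$. Hence $E_+[s;F\ge1]=E_+\varphi(s_0)\ge c(d)$. But $E_+[\zeta_j;F\ge1]=-E_+[\zeta_jA_j]\le2\delta$ for each $j$. So $\delta\ge c(d)/(2\sqrt d)$. □

For part (b) we use the inequality of Kesten (1969), in the limit of vanishing window length. If independent real variables have largest atom masses $q_i$, then every atom of their sum has mass at most

$$C\max_iq_i\Big/\sqrt{\textstyle\sum_i(1-q_i)}, \tag{11}$$

with an absolute constant $C$.

**Proof of Theorem 3(b).** Constants may depend on $\Delta$ only, and $\delta\le1$. Suppose that (L) holds and let $F$ be a target. Put $\gamma_j=\sum_I\nu_j(I)^3>0$, summed over the flats of $T_j$. Let $m$ be the largest mass of an atom of any $S_j$ under $P_+$ or $P_-$. We first show that

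$$\sum_j\Delta_j^2\gamma_j\le Cm^2. \tag{12}$$

Consider the functions $\alpha(x,y)\in[0,1]$ that equal $1$ on $\{yF<1\}$ and $0$ on $\{yF>1\}$. Their images $(E[y\alpha|x_j])_{j\le d}$ form a weakly compact convex subset of $\bigoplus_jL^2(\nu_j)$. If this set missed the origin, separation would give an additive direction in which $R$ decreases. So some such $\alpha$ has $E[y\alpha|x_j]=0$ for all $j$.

Put $A_j=E_+[\alpha|x_j]$ and $B_j=E_-[\alpha|x_j]$, so that $u_jA_j=(1-u_j)B_j$. With $t=f_j$ held fixed,

$$A_j+B_j\ge P_+(S_j<-t)+P_-(S_j\ge-t)\ge\kappa:=2\Phi(-\Delta).$$

Thus $u_j=\Psi(A_j,B_j)$ for the Lipschitz function $\Psi(a,b)=b/\max(a+b,\kappa)$.

Let $\mathcal F=\sigma(f_1,\dots,f_d)$ and $\xi_j=E_+[\alpha|\mathcal F,x_j]-E_+[\alpha|\mathcal F]$. Under $P_+$ the $x_j$ remain independent given $\mathcal F$, so the $\xi_j$ are orthogonal. Bessel's inequality gives

$$\sum_jE_+\xi_j^2\le E_+\mathrm{Var}_+(\alpha|\mathcal F)\le P_+(F=1)\le m.$$

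Each $\xi_j$ vanishes off $\{F=1\}$, and $P_+(F=1|x_j)\le m$. Also $A_j-E_+[\alpha|f_j]=E_+[\xi_j|x_j]$. By the Cauchy–Schwarz inequality, $\sum_jE_+(A_j-E_+[\alpha|f_j])^2\le m^2$. The same bound holds for $B_j$ under $P_-$. With $\tilde u_j=\Psi(E_+[\alpha|f_j],E_-[\alpha|f_j])$, we conclude that

$$\sum_jE\big[u_j(1-u_j)(u_j-\tilde u_j)^2\big]\le Cm^2. \tag{13}$$

The normal law of $\ell_j$ gives $\rho_j(v)\le K_jv(1-v)$, with $K_j=C/\Delta_j$. On a flat $I$ of mass $a$, the function $\tilde u_j$ is constant. Removing the points within $a/(4K_j)$ of this constant removes mass at most $a/2$. The Cauchy–Schwarz inequality on the remainder gives

$$\frac{a^2}4\le\frac{8K_j}a\int_I\rho_j^2\,(v-\tilde u_j)^2\,dv\le\frac{8K_j^2}a\int_Iv(1-v)(v-\tilde u_j)^2\rho_j\,dv .$$

Summing over flats and using (13) proves (12).

Put $b=2\Delta^{-2}\sum_j\Delta_j^2\gamma_j$, so that $0<b\le Cm^2$. We distinguish two cases.

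*Suppose that $b\le1/256$.* By Markov's inequality, $J=\{j:\gamma_j\le b\}$ has $\sum_{j\in J}\Delta_j^2\ge\Delta^2/2$. So $|J|\ge\Delta^2/(2\delta^2)$. Work under either class. For $j\in J$, the cubes of the atom masses of $f_j$ sum to at most $8b$. The atoms heavier than $4\sqrt b$ therefore have total mass at most $1/2$. Conditionally on avoiding them, $f_j$ has no atom heavier than $8\sqrt b\le1/2$.

Fix $i$ and reserve two indices in $J\setminus\{i\}$. By the Cauchy–Schwarz inequality, the sum of their components has atoms of mass at most $\sqrt{8b}$. Let $N$ count the other indices in $J\setminus\{i\}$ that avoid their heavy atoms. It stochastically dominates a binomial variable with parameters $|J|-3$ and $1/2$. Condition on this set of indices. Use (11) when $N\ge1$, and the reserved pair when $N=0$. This yields

$$m\le C\sqrt b\;E(1+N)^{-1/2}\le C\delta\sqrt b,$$

which contradicts $0<b\le Cm^2$ for small $\delta$.

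*Suppose that $b>1/256$.* Then $m\ge c$, and by symmetry we may assume that $m$ is attained under $P_+$. Let $E_j$ be the event that $f_j$ misses its largest atom. By (11), $\sum_jP_+(E_j)\le C$.

The centered likelihood ratio $Y_j=e^{-\ell_j}-1$ has $E_+Y_j=0$ and $E_+Y_j^4\le C\Delta_j^4$. The $\chi^2$ divergence between the two class laws of $f_j$ is $E_+(E_+[Y_j|f_j])^2$. This is at most $2E_+[Y_j^2;E_j]$ if $P_+(E_j)\le1/2$, and at most $E_+Y_j^2$ in any case. So it is bounded by $C\Delta_j^2P_+(E_j)^{1/2}$.

These bounds sum to at most $C(\sum_j\Delta_j^4)^{1/2}\le C\delta$. By independence, the two class laws of $F$ are within $C\sqrt\delta$ in total variation. Since $h(t)+h(-t)\ge2$, we get $R(F)\ge1-C\sqrt\delta$. But a small positive multiple of $\sum_j\ell_j$ has risk at most $1-c$. This contradicts optimality for small $\delta$. □

## 5. Rates without a smooth target

Since a smooth distribution need not have a regular target, we want rates that assume smoothness of the distribution only. This section does not use (A1) or (A2). We also include the functional and high-dimensional linear parts of Zhang et al. (2022).

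**(B1)** We have $x_j\in[0,1]^q$, $X\in L^2([0,1])$ with $E\|X\|^2\le1$, and $\mathbf z\in[-1,1]^p$ with $p\ge2$.

**(B2)** For each $j$, the conditional density $\pi_j$ of $x_j$ given $(x_{-j},X,\mathbf z,y)$ has Hölder norm of order $m>0$ at most $L$.

Let $\mathcal F_B$ consist of the functions $F=\sum_jf_j(x_j)+\langle X,g\rangle+\mathbf z^{\mathrm T}\boldsymbol\beta$ for which $\|f_j\|_{L^2}$, $\|g\|$ and $\|\boldsymbol\beta\|_1$ are at most $B$. The $f_j$ may be arbitrarily rough.

The estimator smooths the data and leaves the components unsmoothed, in the spirit of the recursive regression estimator of Révész (1977). Split $[0,1]^q$ into $k^q$ equal cubes, with $k=\lceil n^{1/(2m+q)}\rceil$. Let $K$ be the kernel of the orthogonal projection $\Pi$ onto piecewise polynomials of degree at most $\lfloor m\rfloor$.

Start from $F_1=0$. At step $i$, put $\chi_i=-y_i1\{y_iF_i(x_i,X_i,\mathbf z_i)<1\}$. Let $\chi_{ij}(v)$ be the same quantity with $x_{ij}$ replaced by $v$, and put $\Gamma_{ij}(v)=K(v,x_{ij})\chi_{ij}(v)$. Update

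$$f_j\leftarrow f_j-\frac B{\sqrt{nk^q}}\,\Gamma_{ij},\qquad g\leftarrow g-\frac B{\sqrt n}\,\chi_iX_i,$$

and project each onto the ball of radius $B$. Take for $\boldsymbol\beta$ the average of the $2p$ vertices $\mathbf b$ of the $\ell_1$ ball of radius $B$, with weights proportional to $\exp(-B^{-1}\sqrt{\log p/n}\sum_{i'\le i}\chi_{i'}\mathbf z_{i'}^{\mathrm T}\mathbf b)$. This defines $F_{i+1}$. The estimator is $\bar F=n^{-1}\sum_{i=1}^nF_i$.

**Theorem 4** *Under (B1) and (B2), with $C=C(m,q,L)$,*

$$E\,R(\bar F)-\inf_{\mathcal F_B}R\le CB\Big(d\,n^{-\frac m{2m+q}}+\sqrt{\frac{\log p}n}\Big).$$

*If $B\ge1$ and $L\ge2$, every estimator has expected excess risk at least $c\,n^{-m/(2m+q)}$ under some distribution satisfying (B1) and (B2).*

Under their quadratic growth conditions, Xia et al. (2021) and Zhang et al. (2022) obtain faster rates for attainable targets. Theorem 4 needs neither growth nor attainability. Its lower bound is the classical one of Yang (1999).

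**Proof of Theorem 4.** Fix $F\in\mathcal F_B$, and let $E_i$ denote expectation given the first $i-1$ observations. By convexity,

$$R(F_i)-R(F)\le E_i\big[\chi_i\,(F_i-F)(x_i,X_i,\mathbf z_i)\big].$$

Let $e_{ij}$ be the $j$th component of $F_i-F$. The function $\chi_{ij}(\cdot)$ does not involve $x_{ij}$. Integrating over $x_{ij}$ first therefore gives

$$E_i[\chi_ie_{ij}(x_{ij})]=E_i\int\chi_{ij}\,e_{ij}\,\pi_j,\qquad E_i\langle\Gamma_{ij},e_{ij}\rangle=E_i\int\chi_{ij}\,e_{ij}\,\Pi\pi_j .$$

Since $\|\pi_j-\Pi\pi_j\|_{L^2}\le Ck^{-m}$, these two quantities differ by at most $CBk^{-m}$.

Next, $\|\Gamma_{ij}\|^2\le K(x_{ij},x_{ij})\le Ck^q$. With $\gamma=B/\sqrt{nk^q}$, the projected update satisfies

$$\|e_{i+1,j}\|^2\le\|e_{ij}\|^2-2\gamma\langle\Gamma_{ij},e_{ij}\rangle+C\gamma^2k^q.$$

Summing gives $\sum_i\langle\Gamma_{ij},e_{ij}\rangle\le CB\sqrt{nk^q}$. The same calculation bounds the expected sum for the functional part by $B\sqrt n$.

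Exponential weights with rate $\gamma'$, over $N$ experts with linear losses in $[-1,1]$, have regret at most $(\log N)/\gamma'+n\gamma'/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). This bounds the sum for the vector part by $CB\sqrt{n\log p}$. Averaging over $i$ and applying Jensen's inequality proves the upper bound.

For the lower bound, let $X=0$, $\mathbf z=0$, and let $x$ be uniform. Take

$$P(y=1|x)=\tfrac12+ck^{-m}\sum_{\mathbf l\in\{0,\dots,k-1\}^q}\sigma_{\mathbf l}\,\phi(kx_1-\mathbf l),\qquad\sigma_{\mathbf l}=\pm1,$$

where $\phi\ne0$ is smooth, has integral zero, and is supported in $(0,1)^q$. For small $c$, (B2) holds. The Bayes rule belongs to $\mathcal F_B$, so the excess hinge risk is at least the excess misclassification risk (Bartlett et al., 2006).

Changing one sign changes the sample law by Kullback–Leibler divergence at most $Cnk^{-2m-q}\le C$. On the corresponding cube, the two excess misclassification risks of any classifier sum to $ck^{-m-q}$. Assouad's argument, summed over the $k^q$ cubes, gives the lower bound $ck^{-m}$. □

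## 6. Discussions on the partially linear model

The question of Zhang et al. (2022) was posed for $F=f(x)+\mathbf z^{\mathrm T}\boldsymbol\beta$. With a Gaussian linear part, the transition between the two behaviors can be computed exactly. It is a version of the known degeneracy of linear SVMs under class imbalance (Rifkin et al., 1999; Koo et al., 2008).

**Proposition 1** *Let $\eta=P(y=1|x)\in(0,1)\setminus\{1/2\}$ almost surely. Given $(x,y)$, let $\mathbf z\sim N(y\mathbf m,\Sigma)$, with $\Sigma$ positive definite and $\Delta=\|\Sigma^{-1/2}\mathbf m\|>0$. Put $a=\min(\eta,1-\eta)$ and*

$$\Delta_c=\frac{E\big[(1-a)\,\varphi\big(\Phi^{-1}(a/(1-a))\big)\big]}{2E[a]}.$$

*The hinge risk has a minimizer over measurable $f$ and $\boldsymbol\beta\in\mathbb R^p$. If $\Delta<\Delta_c$, it is $\boldsymbol\beta=0$, $f=\mathrm{sign}(2\eta-1)$. If $\Delta>\Delta_c$, every minimizer has $\boldsymbol\beta\ne0$ and $f=T(\eta)$ for a real analytic diffeomorphism $T:(0,1)\to\mathbb R$.*

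**Proof of Proposition 1.** For fixed $b=\|\Sigma^{1/2}\boldsymbol\beta\|>0$, the risk strictly decreases in $\mathbf m^{\mathrm T}\boldsymbol\beta$. So we may take $\mathbf z^{\mathrm T}\boldsymbol\beta=bZ$, with $Z\sim N(y\Delta,1)$ given $y$. Let $Q(\eta,b)$ be the conditional risk minimized over the value $t$ of $f$. It is convex and uniformly Lipschitz in $b\ge0$, and it tends to infinity with $b$. Hence $EQ(\eta,b)$ has a minimizer.

For $\eta>1/2$ and $b=0$, the optimal value is $t=1$. Put $t=1+b(s-\Delta)$ and interchange the infima over $s$ and $b$ in the difference quotient. With $N$ standard normal, this gives

$$\partial_bQ(\eta,0+)=\min_s\big[\eta E(N-s)_++(1-\eta)(s-2\Delta)\big]=(1-a)\,\varphi\Big(\Phi^{-1}\Big(\frac a{1-a}\Big)\Big)-2\Delta a.$$

The case $\eta<1/2$ is symmetric. So the right derivative of $EQ(\eta,b)$ at zero is $2E[a](\Delta_c-\Delta)$, and its sign decides whether $b=0$ is optimal. When $b>0$, the optimal $t$ solves

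$$\log\frac\eta{1-\eta}=\log\Phi\Big(\frac{1+t}b-\Delta\Big)-\log\Phi\Big(\frac{1-t}b-\Delta\Big).$$

The right side is an analytic bijection of $\mathbb R$ with positive derivative. □

Above the threshold, a smooth $\eta:[0,1]\to(0,1)$ thus gives an $f$ in every Sobolev space, as the attainability assumption of Xia et al. (2021) requires for Sobolev kernels. Below it, the objection of Zhang et al. (2022) applies even though $\mathbf z$ is informative. Here smoothness comes from the Gaussian term. Theorem 1 shows that three or more nonparametric components can supply it to one another.

Several questions remain. Theorem 3 does not locate the exact boundary between (S) and (L) under (G). The components in Theorem 1 are unbounded, so (S) does not give a source condition for a bounded kernel, and we do not derive fast rates from it. That would need estimates of the curvature of the risk in the tails. Finally, our proof uses both the monotonicity in (A1) and the full range of the scores in (A2). We do not know how much regularity survives without them.

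## References

P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.

J. Bourgain and A. Gamburd. Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb F_p)$. *Annals of Mathematics*, 167:625–642, 2008.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Y. Chang, J. Y. Park, and G. Yan. Using SVM to estimate and predict binary choice models. arXiv:2601.22659, 2026.

A. Christmann and R. Hable. Support vector machines for additive models: Consistency and robustness. arXiv:1007.4062, 2010.

A. Christmann and D.-X. Zhou. Learning rates for the risk of kernel-based quantile regression estimators in additive models. *Analysis and Applications*, 14:449–477, 2016.

S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp. Existence of probability measures with given marginals. *Annals of Probability*, 19:1781–1797, 1991.

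H. Kesten. A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions. *Mathematica Scandinavica*, 25:133–144, 1969.

J.-Y. Koo, Y. Lee, Y. Kim, and C. Park. A Bahadur representation of the linear support vector machine. *Journal of Machine Learning Research*, 9:1343–1368, 2008.

Y. Lin. Support vector machines and the Bayes rule in classification. *Data Mining and Knowledge Discovery*, 6:259–275, 2002.

P. Révész. How to apply the method of stochastic approximation in the non-parametric estimation of a regression function. *Mathematische Operationsforschung und Statistik, Series Statistics*, 8:119–126, 1977.

R. Rifkin, M. Pontil, and A. Verri. A note on support vector machine degeneracy. In *Algorithmic Learning Theory*, 1999.

P. Shmerkin. On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions. *Annals of Mathematics*, 189:319–391, 2019.

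C. J. Stone. The dimensionality reduction principle for generalized additive models. *Annals of Statistics*, 14:590–606, 1986.

T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

K. Uematsu and Y. Lee. On theoretically optimal ranking functions in bipartite ranking. *Journal of the American Statistical Association*, 112:1311–1322, 2017.

Y. Xia, Y. Hou, and S. Lv. Learning rates for partially linear support vector machine in high dimensions. *Analysis and Applications*, 19:167–182, 2021.

Y. Yang. Minimax nonparametric classification, Part I: Rates of convergence. *IEEE Transactions on Information Theory*, 45:2271–2284, 1999.

Y. Zhang, Y.-Y. Zhao, and H. Lian. Statistical rates of convergence for functional partially linear support vector machines for classification. *Journal of Machine Learning Research*, 23:1–24, 2022.

T. Zhao and H. Liu. Sparse additive machine. In *International Conference on Artificial Intelligence and Statistics*, 2012.
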